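# Best-Buddies Similarity and Chi-Square: Sharp Rates and Normal Limits in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Best-Buddies Similarity (BBS) of two point sets is the fraction of points that form mutual nearest neighbor pairs. Its expectation is known to converge to $\frac12-\frac14\chi^2$ for equal-size samples from positive Lipschitz densities on an interval. We prove a finite-sample version that holds in every dimension, for every norm, and for all densities. It implies almost sure convergence. It also gives the exact worst-case error of BBS on classes of smoothness $s\le2$, namely $n^{-s/(s+d)}+n^{-1/2}$, which no estimator can improve by more than a logarithmic factor. Finally, we prove a central limit theorem with an explicit variance. On the line it needs no regularity at all.

## 1 Introduction

Template matching requires a way to compare two sets of features when many of them are outliers. The Best-Buddies Similarity [1] does so by counting the pairs of points, one from each set, that are nearest neighbors of each other. Oron, Dekel, Xue, Freeman and Avidan [2, Theorem 1] explained its robustness by a limit theorem. If two sets of $n$ points are drawn from non-vanishing Lipschitz densities $f,g$ on a compact interval, then

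$$\lim_{n\to\infty}\mathbb E[\mathrm{BBS}]=\int\frac{fg}{f+g}=\frac12-\frac14\chi^2(f,g),\qquad \chi^2(f,g)=\int\frac{(f-g)^2}{f+g}.$$

This result leaves several gaps. Features are multi-dimensional, and their densities may jump or vanish. Moreover, a limit of expectations says nothing about the error of a score computed from one finite sample.

We address these issues with a single inequality. It bounds the bias of BBS by the squared Hellinger distance between each density and its small translates, plus the mass of the region in which the sample is sparse. Only the *squared* distance appears, because the symmetry of the best-buddy relation cancels the first-order error.

Our contributions are: (a) a finite-sample error bound and a strong law for arbitrary densities on $\mathbb R^d$ and unequal set sizes (Theorem 1); (b) the exact worst-case rate of BBS, with a nearly matching lower bound for all estimators (Theorem 2); and (c) a central limit theorem (Theorem 3). Under the hypotheses of [2], the bias is $O(1/n)$ and $\sqrt n\,(\mathrm{BBS}-\frac12+\frac14\chi^2)$ is asymptotically normal.

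## 2 Related Work

The closest work is [2]. Besides the one-dimensional limit, it gives an integral formula for the expected score, which is our starting point. Oron, Suhanov and Avidan [3] showed that BBS tends to 1 when one set is fixed and the other grows. We know of no earlier convergence rate or limit distribution for BBS.

The same limiting functional arises for two-sample statistics based on nearest neighbors [4], minimal spanning trees [5] and matchings [6]. Central limit theorems for such graph statistics were proved by Bhattacharya [7]. These graphs are built on the pooled sample and ignore the labels. Best buddies depend on the labels, and one new point can destroy all existing pairs, so the usual bounded-difference arguments do not apply. We borrow the use of Lebesgue points from [5], and the de-Poissonization scheme from Penrose and Yukich [8].

Weighted $k$-nearest neighbor estimators of two-sample functionals are efficient under smoothness and tail conditions [9]. BBS, in contrast, has no tuning parameter. For entropy, Jiao, Gao and Han [10] showed that the fixed-$k$ estimator has error $O(n^{-s/(s+d)}\log n+n^{-1/2})$ on Hölder balls. Their use of maximal inequalities to handle small densities motivates ours. Han, Jiao, Weissman and Wu [11] found the minimax rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ for entropy over Lipschitz balls. Like them, we derive our minimax bound from a discrete problem, in our case tolerant uniformity testing [12], [13].

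## 3 Best-Buddies Similarity

**General Definition:** Fix any norm on $\mathbb R^d$. Rescaling the norm does not affect nearest neighbors, so we assume that the ball $B(x,\rho)$ has volume $\rho^d$. Let $P=\{p_i\}_{i\le n}$ and $Q=\{q_j\}_{j\le m}$ be independent i.i.d. samples from densities $f$ and $g$, with $4\le n\le m$. Ties have probability zero.

A pair $(p_i,q_j)$ is a *Best-Buddies Pair* (BBP) if $q_j$ is the point of $Q$ closest to $p_i$, and $p_i$ is the point of $P$ closest to $q_j$. Let $Z$ be the number of BBPs, so that $\mathrm{BBS}=Z/n$. For measurable $A\subset\mathbb R^d\times\mathbb R^d$, let $Z_A$ count the BBPs that lie in $A$.

Each point belongs to at most one BBP, and adding a point raises $Z$ by at most one. There is no corresponding bound on the decrease.

**A Toy Example:** Sample $P$ and $Q$ uniformly from two opposite sides of a unit square in the Euclidean plane, with $n=m$. The BBPs depend only on the coordinate along these sides, so $\mathrm{BBS}\to\frac12$ although the supports are disjoint. Thus the existence of densities cannot simply be dropped. If we add the center of the square to $P$, then $Z$ falls from about $n/2$ to 1.

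## 4 Analysis

We first study the mean and variance of $Z_A$, and then connect BBS to $\chi^2$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d$. We write $f(B)=\int_Bf$.

### 4.1 Expected value of BBS

For a pair of locations $(x,y)$, put

$$\rho=\|x-y\|,\quad t=\rho^d,\quad B_x=B(x,\rho),\quad B_y=B(y,\rho),$$
$$u=g(B_x),\quad v=f(B_y),\quad \zeta=mu+nv,\quad d\pi=nm\,f(x)g(y)\,dx\,dy .$$

Primes will denote the same quantities for a second pair $(x',y')$. For fixed $x$ and $y\sim g$, the variable $u$ is uniform on $[0,1]$. Likewise, $v$ is uniform for fixed $y$ and $x\sim f$. Hence, for $\kappa>0$,

$$\int mg(y)e^{-\kappa mu}dy\le\frac1\kappa,\qquad \int nf(x)e^{-\kappa nv}dx\le\frac1\kappa,\qquad \int e^{-\kappa\zeta}d\pi\le\frac n\kappa. \tag{1}$$

**Lemma 1.** *Let $I(A)=\int_Ae^{-\zeta}d\pi$. Then*

$$\mathbb EZ_A=\int_A(1-u)^{m-1}(1-v)^{n-1}d\pi,\qquad |\mathbb EZ_A-I(A)|\le2 .$$

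**Proof:** A pair is a BBP exactly when the other points of $Q$ avoid $B_x$ and the other points of $P$ avoid $B_y$. This gives the formula, as in [2].

Both $(1-v)^{n-1}$ and $e^{-nv}$ exceed $(1-v)^n$ by an amount in $[0,1/n]$, so they differ by at most $1/n$. The same holds for $u$ and $m$. Replacing the two factors in turn costs at most $\frac1n\int(1-u)^{m-1}d\pi+\frac1m\int e^{-nv}d\pi\le2$. ∎

### 4.2 Variance of BBS

Two pairs are *compatible* if $\min(\|x-y'\|,\|x'-y\|)\ge\max(\rho,\rho')$. Distinct BBPs are always compatible. Two compatible pairs *interact* if $B_x\cap B_{x'}$ or $B_y\cap B_{y'}$ has positive volume.

Let $W(x,y)$ be the integral of $e^{-\zeta'/4}d\pi(x',y')$ over the pairs with $\rho'\le\rho$ that interact with $(x,y)$. We call a set $A$ of pairs *$D$-tame* if $W\le D(1+\zeta)$ on $A$.

**Lemma 2.** *(a) We always have $W\le4n\,f(B(x,4\rho))$. If $d=1$, then $W\le32$.*

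*(b) If $A$ is $D$-tame, then*

$$\operatorname{Var}Z_A\le C(1+D)\Big(1+\int_Ae^{-\zeta/8}d\pi\Big)\le 9C(1+D)n .$$

The proof is in Appendix A. Tameness excludes the behavior of the toy example, where a pair depends on many others although its own balls carry little mass.

### 4.3 BBS and Chi-Square

With $\lambda=m/n$ and the convention $0/0=0$, define

$$S_\lambda=\int\frac{\lambda fg}{f+\lambda g},\qquad\text{so that}\qquad S_1=\frac12-\frac14\chi^2(f,g).$$

We measure regularity by the modulus

$$\omega_f(r)=\sup_{\|z\|\le r}\int\big(\sqrt{f(x+z)}-\sqrt{f(x)}\big)^2dx .$$

For every density, $\omega_f(r)\to0$ as $r\to0$, and $\omega_f(kr)\le k^2\omega_f(r)$ for positive integers $k$. Our error term is

$$\mathcal E(r)=\omega_f(r)+\lambda\,\omega_g(r)+\int_{\{(nf+mg)r^d<1\}}(f+\lambda g),\qquad \mathcal E_n=\inf_{r>0}\mathcal E(r).$$

**Lemma 3.** *Let $r>0$.*

*(a) There is a $C$-tame set $A$ such that $I(A^c)\le Cn\mathcal E(r)$ and $|I(A)-nS_\lambda|\le Cn\mathcal E(r)$.*

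*(b) For each $R\ge r$ there is $G\subset\mathbb R^d$ such that $\{x\in G,\ \rho\le R\}$ is $C$-tame and*

$$f(G^c)\le C\big(\mathcal E(r)+\omega_f(R)+\lambda\omega_g(R)\big),\qquad I(\{x\in G,\ \rho>R\})\le2n\,e^{-c(R/r)^d}.$$

The proof is in Appendix B. To see the idea, suppose the densities are nearly constant around $x$. Then $\zeta\approx t(nf+mg)(x)$, and integrating over $y$ produces $S_\lambda$ in any dimension. The first-order error made at $x$ by a change of density at $w$ nearly cancels the error made at $w$ by the change at $x$. A maximal inequality controls the points at which this expansion fails.

**Theorem 1.** *For all densities $f,g$ on $\mathbb R^d$ and all $4\le n\le m$,*

$$\big|\mathbb E[\mathrm{BBS}]-S_\lambda\big|\le C\mathcal E_n+\frac2n,\qquad \mathbb E\big|\mathrm{BBS}-S_\lambda\big|\le C\Big(\mathcal E_n+\frac1{\sqrt n}\Big).$$

*For fixed $f,g$ and bounded $m/n$, we have $\mathcal E_n\to0$. If $P,Q$ are initial segments of two fixed independent i.i.d. sequences, $m=m_n$ is nondecreasing, and $m/n\to\lambda_0<\infty$, then $\mathrm{BBS}\to S_{\lambda_0}$ almost surely.*

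**Proof:** The first bound follows from Lemmas 1 and 3(a). For the second, take $A$ from Lemma 3(a) and apply Lemmas 1 and 2 to

$$\mathbb E|Z-nS_\lambda|\le\sqrt{\operatorname{Var}Z_A}+|\mathbb EZ_A-nS_\lambda|+\mathbb EZ_{A^c}.$$

Now let $r=n^{-1/(2d)}$ and $R=n^{-1/(4d)}$. The last term of $\mathcal E(r)$ is at most $\lambda\int_{\{f+g<n^{-1/2}\}}(f+g)$, so $\mathcal E(r)\to0$.

Take $G$ from Lemma 3(b), and split the BBPs into three groups:

- Those with $p\in G$ and $\rho\le R$. Their number has variance $O(n)$.
- Those with $p\in G$ and $\rho>R$. Their number has mean $O(1)$.
- Those with $p\notin G$. Their number is at most $|P\setminus G|$, a binomial variable with mean $o(n)$.

Since $\mathbb EZ/n\to S_{\lambda_0}$, the inequalities of Chebyshev and Markov give $\Pr(|\mathrm{BBS}-S_{\lambda_0}|>\varepsilon)=O(1/n)$ for each $\varepsilon>0$. By Borel–Cantelli, BBS converges almost surely along $n=k^2$.

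Between consecutive squares only $o(n)$ points are added, and each raises $Z$ by at most one. Hence $Z^{((k+1)^2)}-o(n)\le Z^{(n)}\le Z^{(k^2)}+o(n)$, where the superscript is the size of $P$. The full sequence therefore converges. ∎

### 4.4 Rate of convergence

Let $m=n$. For $0<s\le2$, let $\mathcal F(s,L)$ consist of the pairs of densities supported in $[0,1]^d$ with $\omega_f(r)+\omega_g(r)\le Lr^s$ for all $r>0$. These densities may vanish and may be unbounded. For example, bounded variation on $\mathbb R^d$ gives $s=1$, and finite Fisher information gives $s=2$.

For $s\le1$, let $\mathcal F^+(s,L)$ be the subclass in which $f+g\ge1$ wherever $f+g>0$.

**Theorem 2.** *There is $L_0$, depending on $d$, $s$ and the norm, such that the following holds for $L\ge L_0$ and large $n$. The constants may depend on $d$, $s$, $L$ and the norm.*

*(a) The worst-case errors of BBS have exactly these orders:*

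| Class | $\sup\lvert\mathbb E[\mathrm{BBS}]-S_1\rvert$ | $\sup\mathbb E\lvert\mathrm{BBS}-S_1\rvert$ |
|---|---|---|
| $\mathcal F(s,L)$ | $n^{-s/(s+d)}$ | $n^{-s/(s+d)}+n^{-1/2}$ |
| $\mathcal F^+(s,L)$ | $n^{-s/d}$ | $n^{-s/d}+n^{-1/2}$ |

*(b) Every estimator $\hat S(P,Q)$ satisfies*

$$\sup_{\mathcal F(s,L)}\mathbb E|\hat S-S_1|\ge c\big((n\log n)^{-s/(s+d)}+n^{-1/2}\big),\qquad \sup_{\mathcal F^+(s,L)}\mathbb E|\hat S-S_1|\ge c\,n^{-1/2}.$$

The upper bounds follow from Theorem 1. On $\mathcal F$ we have $\mathcal E(r)\le Lr^s+1/(nr^d)$, and we take $r=n^{-1/(s+d)}$. On $\mathcal F^+$ we take $r=n^{-1/d}$, for which the last term of $\mathcal E(r)$ vanishes. The lower bounds are proved in Appendix C.

Thus BBS, which does not use $s$, is within a factor $(\log n)^{s/(s+d)}$ of the best estimator on $\mathcal F(s,L)$. It is rate-optimal there when $s\ge d$.

### 4.5 Limit distribution

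Here and in Appendix D, $f$ and $g$ are fixed and $\lambda<\infty$ denotes the limit of $m/n$. For $\theta\in[0,1]$, set $x=0$ and define

$$J(\theta)=\iiint\Big[\mathbf 1_{\rm compatible}\;e^{-(1-\theta)|B_y\cup B_{y'}|-\theta|B_x\cup B_{x'}|}-e^{-t-t'}\Big]dy\,dx'\,dy' .$$

With $\theta(x)=\lambda g(x)/(f(x)+\lambda g(x))$, $p\sim f$ and $q\sim g$, let

$$\sigma^2=\operatorname{Var}\big[\theta(p)^2\big]+\lambda\operatorname{Var}\big[(1-\theta(q))^2\big]+\int(f+\lambda g)\,\theta^2(1-\theta)^2\big(3+J(\theta)\big).$$

**Theorem 3.** *Suppose that $\int fg>0$ and that one of the following holds:*

1. *$d=1$;*
2. *$f+g$ lies between two positive constants on a convex set and vanishes outside it;*
3. *$f$ and $g$ are finite mixtures of nondegenerate Gaussians;*
4. *$\mathcal E_n=o(n^{-1/2})$.*

*Then $0<\sigma^2<\infty$ and*

$$\sqrt n\,\big(\mathrm{BBS}-\mathbb E[\mathrm{BBS}]\big)\Longrightarrow\mathcal N(0,\sigma^2).$$

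*In case 4, $\mathbb E[\mathrm{BBS}]$ may be replaced by $S_{m/n}$. For $d=1$,*

$$3+J(\theta)=\frac14+\frac{3}{4+2\theta(1-\theta)} .$$

The proof is in Appendix D. In particular, on the line with $f=g$ and $m=n$, we get $\sigma^2=11/96$ for every density.

To compare with [2], let $f,g$ be positive and $\beta$-Hölder on a compact interval, and zero outside it. Then $\omega_f(r)+\omega_g(r)=O(r^{2\beta}+r)$. Taking $r$ to be a large multiple of $1/n$ gives $\mathcal E_n=O(n^{-2\beta}+n^{-1})$. So for $m=n$, the normal limit can be centered at $\frac12-\frac14\chi^2$ whenever $\beta>\frac14$. The setting of [2] is $\beta=1$, where the bias is $O(1/n)$.

## 5 Conclusions

The link between BBS and $\chi^2$ holds almost surely, in every dimension, and for all densities. We determined the worst-case speed of this convergence, showed that it is nearly the best possible for any estimator, and identified the Gaussian fluctuations.

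Some limitations remain. Our constants grow with $d$, so the bounds do not explain the performance of BBS on very high-dimensional features. For $d\ge2$, we prove asymptotic normality only under the conditions of Theorem 3. We also leave open whether another estimator attains the logarithmic gain allowed by Theorem 2(b).

## Appendix A: Proof of Lemma 2

**Part (a):** Interaction with $\rho'\le\rho$ forces $\|x-x'\|\le4\rho$. Integrating over $y'$ by (1), and then over $x'$, gives the first bound.

For $d=1$, measure $\rho,\rho'$ by the usual distance. By symmetry take $x=0$, $y=\rho$, and let $\rho'\le\rho$. Compatibility means $y'\notin(-\rho,\rho)$ and $x'\notin(0,2\rho)$. There are two orientations.

- If $y'=x'+\rho'$, the excluded values of $x'$ form an interval of length $3\rho+\rho'$. No compatible position interacts.
- If $y'=x'-\rho'$, the excluded interval has length $3\rho-\rho'$. The compatible positions are $x'=2\rho+w$ and $y'=-\rho-w$, with $w\ge0$. In the first case only $B_y$ and $B_{y'}$ can overlap, and in the second only $B_x$ and $B_{x'}$. The overlap has length $(2\rho'-w)_+$.

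In the first interacting case $B_{y'}\supset[2\rho,x']$. Its contribution to $W$ is therefore at most

$$4\int_{2\rho}^\infty nf(x')e^{-nf([2\rho,x'])/4}dx'\le16 .$$

The second case is symmetric, so $W\le32$.

**Part (b):** Distinct BBPs share no point. Hence $\mathbb EZ_A(Z_A-1)$ is at most the integral over $A\times A$, with respect to $d\pi\,d\pi'$, of

$$\mathbf 1_{\rm compatible}\,\big(1-g(B_x\cup B_{x'})\big)^{m-2}\big(1-f(B_y\cup B_{y'})\big)^{n-2}.$$

For pairs that do not interact, use $1-u-u'\le(1-u)(1-u')$ and the same inequality for $v$. Their contribution is at most $\mu^2$, where $\mu=\int_A(1-u)^{m-2}(1-v)^{n-2}d\pi$. Since $u(1-u)^{m-2}\le1/(m-1)$, and similarly for $v$,

$$\mu-\mathbb EZ_A\le\int(u+v)(1-u)^{m-2}(1-v)^{n-2}d\pi\le\frac{2nm}{(n-1)(m-1)}<4 .$$

For interacting pairs, the integrand is at most $e^{-(\zeta+\zeta')/4}$, because $n,m\ge4$. Thus

$$\operatorname{Var}Z_A\le9\,\mathbb EZ_A+16+2\int_AWe^{-\zeta/4}d\pi .$$

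The claim follows from $\mathbb EZ_A\le\int_Ae^{-\zeta/2}d\pi$, tameness and (1). ∎

## Appendix B: Proof of Lemma 3

Put $a=nf$, $b=mg$, $h=a+b$ and $\varphi=(\sqrt a,\sqrt b)\in\mathbb R^2$, so that $|\varphi|^2=h$. Let

$$\Omega(R)=n\omega_f(R)+m\omega_g(R),\qquad\Lambda=\int_{\{hr^d<1\}}h,$$

so that $n\mathcal E(r)=\Omega(r)+\Lambda$. Write $z=y-x$. Functions with no displayed argument are evaluated at $x$. By Cauchy–Schwarz, with $\delta=|\varphi(w)-\varphi(x)|$,

$$|a(w)-a|+|b(w)-b|\le\delta\big(\sqrt{h(w)}+\sqrt h\big)\le2\sqrt h\,\delta+\delta^2. \tag{2}$$

**Step 1: Good points.** Let $\operatorname{osc}(x,\tau)$ be the average of $|\varphi-\varphi(x)|^2$ over $B(x,\tau)$. Set $\eta=(12\cdot4^d)^{-2}$, and for $R\ge r$ define

$$G(R)=\{x:\ h(x)r^d\ge1,\ \ \operatorname{osc}(x,\tau)\le\eta h(x)\text{ for all }0<\tau\le4R\}.$$

Let $x\in G(R)$ and $\tau\le4R$, and let $B'\subset B(x,\tau)$ be a ball of radius at least $\tau/4$. By (2),

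$$\operatorname{avg}_{w\in B'}\big(|a(w)-a|+|b(w)-b|\big)\le3\cdot4^d\sqrt{h\operatorname{osc}(x,\tau)}\le h/4. \tag{3}$$

Write $\zeta=tH$, where $H=\operatorname{avg}_{B_x}b+\operatorname{avg}_{B_y}a$. If $\rho\le R$, then (3) with $\tau=2\rho$ gives

$$|H-h|\le\min\big(C\sqrt{h\operatorname{osc}(x,2\rho)},\ h/2\big). \tag{4}$$

By Lemma 2(a), (3) and (4), we get $W\le4a(B(x,4\rho))\le Cth\le2C\zeta$. So $\{x\in G(R),\rho\le R\}$ is tame, with a constant independent of $R$.

If $\rho>R$, the ball $B'$ with center $x+Rz/(2\rho)$ and radius $R/2$ lies in both $B(x,R)$ and $B_y$. By (3), $\zeta\ge h(B')\ge\frac34(R/2)^dh(x)$. Using (1) with $\kappa=\frac12$,

$$\int_{\rho>R}b(y)e^{-\zeta}dy\le2e^{-c(R/r)^d}\qquad(x\in G(R)). \tag{5}$$

**Step 2: Oscillation bounds.** Let $\Delta(x,z)^2=|\varphi(x+z)-\varphi(x)|^2+\operatorname{osc}(x,2\|z\|)$. We claim that

$$h(G(R)^c)\le\Lambda+C\Omega(R), \tag{6}$$

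$$\int_{G(R)}\int_{\|z\|\le R}h\,e^{-th/8}\Delta^2\,dz\,dx\le C\Omega(R). \tag{7}$$

For $\xi\in\mathbb R^d$, let $\delta_\xi=|\varphi-\varphi(\xi)|^2\mathbf 1_{B(\xi,5R)}$ and $e(\xi)=\int\delta_\xi$. Then

$$R^{-d}\int e(\xi)\,d\xi\le5^d\Omega(5R)\le C\Omega(R).$$

Also $\int F=R^{-d}\int\big(\int_{B(\xi,R)}F\big)d\xi$ for every $F\ge0$. The points with $hr^d<1$ contribute $\Lambda$ to (6). It therefore suffices to bound by $Ce(\xi)$ the contributions of $x\in B(\xi,R)$ to (7) and to the rest of (6).

First consider the points with $\delta_\xi(x)\ge\eta h(x)/4$. Their $h$-mass is at most $4e(\xi)/\eta$. For $x\in G(R)$, the inner integral in (7) is at most $16\eta h(x)$. Indeed, its kernel has integral at most 8 and is a mixture of indicators of centered balls of radius at most $R$. So these points contribute at most $Ce(\xi)$ to both bounds.

At the remaining points, $\frac12\le h(x)/h(\xi)\le2$. Moreover, for $\tau\le4R$,

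$$\operatorname{osc}(x,\tau)\le2\delta_\xi(x)+2\operatorname{avg}_{B(x,\tau)}\delta_\xi .$$

If such a point violates the oscillation condition, then $\mathcal M\delta_\xi(x)>\eta h(\xi)/8$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. The weak $(1,1)$ inequality, whose constant is at most $3^d$ for every norm, bounds the volume of these points by $Ce(\xi)/h(\xi)$. Their $h$-mass is thus at most $Ce(\xi)$, which proves (6).

At the remaining points we also have $he^{-th/8}\le2h(\xi)e^{-th(\xi)/16}$. This bound does not depend on $x$, and its integral over $z$ is 32. Since $\int_{B(\xi,R)}\Delta^2dx\le8e(\xi)$ for each $\|z\|\le R$, (7) follows.

Equations (5) and (6), together with the tameness shown in Step 1, prove part (b).

**Step 3: Cancellation.** Define

$$\Psi=a\,b(x+z)e^{-tH},\qquad\Psi_0=ab\,e^{-th}.$$

Then $I(A)=\int_A\Psi$ and $\iint\Psi_0\,dz\,dx=\int ab/h=nS_\lambda$.

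Let $R_j=2^jr$ and $G_j=G(R_j)$. Let $\mathcal Z_0=\{\|z\|\le r\}$, and $\mathcal Z_j=\{R_{j-1}<\|z\|\le R_j\}$ for $j\ge1$. On $G_j\times\mathcal Z_j$ we have $th\ge2^{j-1}$ when $j\ge1$. Hence, for all $j\ge0$,

$$e^{-th/4}\le\varepsilon_je^{-th/8},\qquad\varepsilon_j=2e^{-2^j/16}.$$

We show that

$$\Big|\int_{G_j}\int_{\mathcal Z_j}(\Psi-\Psi_0)\,dz\,dx\Big|\le C\varepsilon_j\big(\Lambda+\Omega(R_j)\big). \tag{8}$$

With $F_1=ae^{-th}$ and $F_2=tab\,e^{-th}$, the first-order part of $\Psi-\Psi_0$ is

$$\Psi_1=F_1\,[b(x+z)-b]-F_2\,[\operatorname{avg}_{B_x}b-b]-F_2\,[\operatorname{avg}_{B_y}a-a].$$

The remainder is exactly

$$\Psi-\Psi_0-\Psi_1=a[b(x+z)-b]\big(e^{-tH}-e^{-th}\big)+ab\big(e^{-tH}-e^{-th}+te^{-th}(H-h)\big).$$

By (2) and (4), both $|b(x+z)-b|\,|H-h|$ and $(H-h)^2$ are at most $Ch\Delta^2$, and $H\ge h/2$. Taylor's theorem bounds the remainder by

$$Ch\,(th+t^2h^2)e^{-th/2}\Delta^2\le C'h\,e^{-th/4}\Delta^2 .$$

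By (7), its integral is at most $C\varepsilon_j\Omega(R_j)$.

Now let $U$ be uniform in the unit ball. Each term of $\Psi_1$ has the form

$$\pm\,\mathbb E_U\,F(x)[k(w)-k(x)],\qquad F\in\{F_1,F_2\},\quad k\in\{a,b\},$$

where $w-x$ is $z$, $\rho U$ or $z+\rho U$. In each case $\mathbb E_U|\varphi(w)-\varphi(x)|^2\le2^d\Delta^2$. We have $|F|\le Che^{-th/2}$, and the partial derivatives of $F$ in $a$ and $b$ are at most $Ce^{-th/2}$ in absolute value. Split the triples $(x,z,U)$ with $x\in G_j$ and $z\in\mathcal Z_j$ into three sets.

*(i) $h(w)/h(x)\notin[\frac12,2]$.* Here $|k(w)-k(x)|\le h(w)+h(x)\le C|\varphi(w)-\varphi(x)|^2$. By (7), the contribution is at most $C\varepsilon_j\Omega(R_j)$.

*(ii) $h(w)/h(x)\in[\frac12,2]$ and $w\in G_j$.* The involution $(x,z,U)\mapsto(w,-z,-U)$ preserves this set, the measure and $t$, and it exchanges $x$ and $w$. The integrand is at most $Ch^2e^{-th/2}$ in absolute value, so it is integrable. We may therefore replace it by

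$$-\tfrac12[F(w)-F(x)]\,[k(w)-k(x)].$$

On the segment from $(a(x),b(x))$ to $(a(w),b(w))$, the sum of the coordinates is at least $h(x)/2$. By the mean value theorem and (2), the new integrand is at most $Che^{-th/4}|\varphi(w)-\varphi(x)|^2$ in absolute value. Again (7) applies.

*(iii) $h(w)/h(x)\in[\frac12,2]$ and $w\notin G_j$.* The absolute value of the integrand is at most $C\varepsilon_jh(w)^2e^{-th(w)/16}$. Change variables from $x$ to $w$ for fixed $(z,U)$, and then integrate over $z$. This gives $C\varepsilon_jh(G_j^c)$, which is controlled by (6).

This proves (8).

**Step 4: Summation.** Let $A=\bigcup_{j\ge0}\{x\in G_j,\ z\in\mathcal Z_j\}$. This set is $C$-tame by Step 1. Since $\Omega(R_j)\le4^j\Omega(r)$ and $\sum_j4^j\varepsilon_j<\infty$, (8) gives $|\int_A(\Psi-\Psi_0)|\le Cn\mathcal E(r)$.

The sets $G_j$ decrease. So a pair outside $A$ either has $x\notin G_0$, or has $x\in G_j\setminus G_{j+1}$ and $\rho>R_j$ for some $j$. By (1), (5) and (6),

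$$\int_{A^c}\Psi\le h(G_0^c)+2\sum_{j\ge0}e^{-c2^{jd}}h(G_{j+1}^c)\le Cn\mathcal E(r).$$

The same bound holds for $\Psi_0$, because $\int_{\rho>R}\Psi_0\,dz=(ab/h)e^{-R^dh}$. This proves part (a). ∎

## Appendix C: Proof of the Lower Bounds in Theorem 2

Constants may now depend also on $s$ and the norm. Fix a density $\psi$ supported in $[0,1]^d$. For $\mathcal F$, choose it so that $\sqrt\psi$ is Lipschitz on $\mathbb R^d$. For $\mathcal F^+$, take it uniform. In both cases $\omega_\psi(r)\le Cr^s$ for all $r>0$.

A *bump of side $\ell$* is a copy of $\psi$ rescaled to a probability density on a cube of side $\ell$. Its modulus is at most $C(r/\ell)^s$. Choose three separated cubes of side $1/5$ in $[0,1]^d$. Put bumps $\psi_1,\psi_2$ on two of them, and call the third $\Gamma$.

The squared Hellinger distance is jointly convex. Hence a mixture of $\psi_1$, $\psi_2$ and bumps of side $\ell$ has modulus at most $Cr^s$, provided the small bumps have total weight $O(\ell^s)$. This determines $L_0$.

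**The bias of BBS:** Place in $\Gamma$ a total of $K$ pairs of adjacent cubes of side $\ell$, with disjoint interiors. Let $f$ give weight $1/n$ to a bump on the first cube of each pair, and its remaining weight to $\psi_1$. Define $g$ likewise, using the second cubes and $\psi_2$. Then $S_1=0$.

If $x$ and $y$ lie in the two cubes of one pair, then $B_x$ and $B_y$ meet a bounded number of small cubes and miss $\psi_1,\psi_2$. Thus $u,v\le C/n$. Each pair of cubes has $\pi$-measure 1, so Lemma 1 gives $\mathbb E[\mathrm{BBS}]\ge cK/n$. We choose the parameters as follows.

- For $\mathcal F$, take $\ell=n^{-1/(s+d)}$ and $K=\lfloor c_0\ell^{-d}\rfloor$, with $c_0$ small.
- For $\mathcal F^+$, take $\ell=n^{-1/d}$ and $K=\lceil n^{1-s/d}\rceil$. Then $f+g=1$ on the small cubes, and $f+g\ge1$ on the large ones.

In both cases the cubes fit in $\Gamma$ for large $n$, and $K/n\asymp\ell^s$. This proves the lower bounds on the bias. They also bound the mean absolute error from below.

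**The term $n^{-1/2}$:** Let $g=\psi_1$ and $f=(1-\tau)\psi_1+\tau\psi_2$, so that $S_1=(1-\tau)/(2-\tau)$. Compare $\tau=\frac12$ with $\tau=\frac12+\frac1{4\sqrt n}$. The two values of $S_1$ differ by at least $cn^{-1/2}$, while the laws of the samples have bounded Kullback–Leibler divergence. Le Cam's two-point method gives the bound $cn^{-1/2}$ for every estimator, in both classes.

**The term $(n\log n)^{-s/(s+d)}$:** Let $\nu_0$ be uniform on $\{1,\dots,K\}$. Fix a small constant $\epsilon_2>0$, and let $\epsilon_1=\epsilon_2^2/4$. We use the following case of [13, Theorem 1.1 and Corollary 3.2], which refines [12].

> There is $c_1>0$ such that, for large $K$, any test that distinguishes $\|\nu-\nu_0\|_1\le\epsilon_1$ from $\|\nu-\nu_0\|_1\ge\epsilon_2$ with probability at least $4/5$ needs more than $c_1K/\log K$ samples from $\nu$.

Place $K=\lfloor c_0\ell^{-d}\rfloor$ disjoint bumps $\psi^{(j)}$ of side $\ell$ in $\Gamma$. With $\delta=\ell^s$, let

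$$f=(1-\delta)\psi_1+\delta\sum_j\nu(j)\psi^{(j)},$$

and define $g$ in the same way using $\nu_0$. Then $\chi^2(f,g)=\delta\chi^2(\nu,\nu_0)$. Since

$$\tfrac12\|\nu-\nu_0\|_1^2\le\chi^2(\nu,\nu_0)\le\|\nu-\nu_0\|_1,$$

the values of $S_1$ under the two hypotheses are separated by at least $\delta\epsilon_2^2/16$.

Suppose an estimator has worst-case mean error at most $\delta\epsilon_2^2/320$. By Markov's inequality, thresholding it gives a test that errs with probability at most $1/10$. Simulating $P$ and $Q$ uses a $\mathrm{Bin}(n,\delta)$ number of samples from $\nu$, which exceeds $10n\delta$ with probability at most $1/10$. So $10n\delta$ samples suffice for success with probability $4/5$.

Take $\ell=c_2(n\log n)^{-1/(s+d)}$ with $c_2$ small. Then $10n\delta\le c_1K/\log K$ for large $n$, a contradiction. The worst-case error is therefore at least $c\delta$. ∎

## Appendix D: Proof of Theorem 3

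**Step 1: The function $J$.** Its integrand is at most $e^{-\max(t,t')}$ in absolute value, and vanishes unless $\|x-x'\|\le4\max(\rho,\rho')$. So the integral converges absolutely, with a bound independent of $\theta$.

The integrand is nonnegative for compatible pairs. For fixed $y$ and $y'-x'$, the incompatible $x'$ form a union of two balls of volume $\max(t,t')$, which overlap when $\rho\ne\rho'$. Hence

$$J>-\int_0^\infty\!\!\int_0^\infty2\max(t,t')e^{-t-t'}dt\,dt'=-3 .$$

It follows that $0<\sigma^2<\infty$.

For $d=1$, integrate over $x'$ using the two orientations in Appendix A, where the balls have lengths $t=2\rho$ and $t'=2\rho'$. This gives

$$J(\theta)=\iint_{0<t'<t}e^{-t-t'}\Big[-3t-2t'+\frac{e^{\theta t'}-1}{\theta}+\frac{e^{(1-\theta)t'}-1}{1-\theta}\Big]dt\,dt'=-\frac{11}4+\frac1{2(2-\theta)}+\frac1{2(1+\theta)},$$

which is the stated formula.

**Step 2: Tame sets.** In each of the four cases there are $D$-tame sets $A_n$, with $D$ independent of $n$, such that $I(A_n^c)=o(\sqrt n)$. Case 1 follows from Lemma 2(a), and case 4 from Lemma 3(a).

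In case 2, let $\Gamma$ be the convex set and take $A_n=\Gamma\times\Gamma$. The ball $B'=B(\frac{x+y}2,\frac\rho2)$ lies in $B_x\cap B_y$, so $\zeta\ge n(f+g)(B')$. Its center lies in $\Gamma$, and its ninefold dilate contains $B(x,4\rho)$. Convexity gives $|\Gamma\cap B(x,4\rho)|\le9^d|\Gamma\cap B'|$, and Lemma 2(a) gives tameness.

In case 3, let $k=f+g$, so that $|\nabla\log k(x)|=O(1+\|x\|)$. Take

$$A_n=\{k(x)\ge n^{-3/4},\ \rho\le1/\log n\}.$$

If $k(x)\ge n^{-3/4}$, then $\|x\|=O(\sqrt{\log n})$. So for large $n$, $k$ is within a factor 2 of $k(x)$ on $B(x,4/\log n)$, and tameness follows as in case 2.

For the same $x$, pairs with $\rho>1/\log n$ have $\zeta\ge cn^{1/4}(\log n)^{-d}$, by the argument for (5). They contribute $o(1)$ to $I$. The other $x$ contribute at most

$$n\int_{\{k<n^{-3/4}\}}k\le n^{7/16}\int k^{1/4}=o(\sqrt n).$$

**Step 3: Truncation.** Fix a large $K$. Until Step 6, implied constants may depend on $K$. Set

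$$E_K=\{\|x\|\le K,\ \mathcal M(f+g)(x)\le K\},\qquad\varepsilon=Kn^{-1/d},\qquad T=\{x\in E_K,\ \rho\le\varepsilon\}.$$

The sets $E_K$ increase to almost all of $\mathbb R^d$. A ball of radius $O(\varepsilon)$ that meets $E_K$ has $(f+g)$-mass $O(1/n)$. In particular, $u,v=O(1/n)$ on $T$.

Substitute $y=x+n^{-1/d}z$. For almost every $x$, the rescaled functions $f$, $g$ and $f\mathbf 1_{E_K}$ converge in $L^1_{\rm loc}$ to their values at $x$, by Lebesgue's differentiation theorem. The bound on the maximal function permits dominated convergence in $x$. Thus, for continuous $\Phi$,

$$\frac1n\int_T\Phi(nv,mu)\,d\pi\to\int_{E_K}\int_0^{K^d}\lambda fg\,\Phi(tf,\lambda tg)\,dt\,dx .$$

Let $s_K$, $\alpha_K$ and $\lambda\beta_K$ be the limits for the integrands $e^{-\zeta}$, $(1-nv)e^{-\zeta}$ and $(1-mu)e^{-\zeta}$, respectively. As $K\to\infty$,

$$s_K\to S_\lambda,\qquad\alpha_K\to\alpha=\int f\theta^2,\qquad\beta_K\to\beta=\int g(1-\theta)^2 .$$

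**Step 4: Poisson sample sizes.** Write $Z_T(n',m')$ for the count formed from the first $n'$ and $m'$ points of two infinite samples, with $T$ unchanged. Let $N,M$ be independent Poisson variables with means $n,m$, independent of the samples. Put

$$\tilde Z=Z_T(N,M),\qquad Y=\tilde Z-\alpha_K(N-n)-\beta_K(M-m).$$

The Mecke formula for Poisson processes gives $\mathbb E\tilde Z=I(T)$ and

$$\operatorname{Cov}(\tilde Z,N)=\int_T(1-nv)e^{-\zeta}d\pi,\qquad\operatorname{Cov}(\tilde Z,M)=\int_T(1-mu)e^{-\zeta}d\pi,$$

$$\operatorname{Var}\tilde Z=I(T)+\iint_{T\times T}\Big[\mathbf 1_{\rm compatible}\,e^{-nf(B_y\cup B_{y'})-mg(B_x\cup B_{x'})}-e^{-\zeta-\zeta'}\Big]d\pi\,d\pi' .$$

The bracket is bounded, and vanishes unless $\|x-x'\|\le4\varepsilon$. Rescaling $y,x',y'$ about $x$ as in Step 3 shows that $\operatorname{Var}Y/n$ has a limit $\sigma_K^2$.

Without the restriction $t,t'\le K^d$, the limiting integral over $y,x',y'$ equals $\lambda^2f^2g^2(f+\lambda g)^{-3}J(\theta)$. By Step 1 and dominated convergence,

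$$\lim_{K\to\infty}\sigma_K^2=S_\lambda+\int(f+\lambda g)\theta^2(1-\theta)^2J(\theta)-\alpha^2-\lambda\beta^2=\sigma^2 .$$

The last equality uses $\theta(1-\theta)=\theta^4(1-\theta)+\theta(1-\theta)^4+3\theta^2(1-\theta)^2$. In particular, $\sigma_K^2>0$ for large $K$.

Partition space into cubes of side $n^{-1/d}$, and keep the $O(n)$ cubes that come within $2\varepsilon$ of $E_K$. Assign to each kept cube the number of counted pairs whose $P$-point it contains, minus $\alpha_K$ and $\beta_K$ times its numbers of $P$- and $Q$-points. These variables have bounded third moments. Each depends only on points in kept cubes within distance $2\varepsilon$ of its own cube.

The numbers of points outside the kept cubes are independent Poisson variables, and each can be split into $n$ independent parts with bounded means. Up to a constant, $Y$ is thus a sum of $O(n)$ variables with bounded third moments and a dependency graph of bounded degree. We apply [14, Theorem 2.7].

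> Suppose $V$ centered variables have a dependency graph of maximal degree $D\ge1$, third absolute moments at most $\kappa^3$, and a sum of variance one. Then the Kolmogorov distance between their sum and $\mathcal N(0,1)$ is at most $75D^{10}V\kappa^3$.

After standardization, this bound is $O(n^{-1/2})$. Hence $(Y-\mathbb EY)/\sqrt n\Rightarrow\mathcal N(0,\sigma_K^2)$.

**Step 5: Fixed sample sizes.** Let $n'-n$ and $m'-m$ be $O(\sqrt n)$, and put $F=Z_T(n',m')-Z_T(n,m)$. By Lemma 1 and Step 3, uniformly in this range,

$$\mathbb EZ_T(n'+1,m')-\mathbb EZ_T(n',m')=\frac{m'}{nm}\int_T\big(1-(n'+1)v\big)(1-u)^{m'-1}(1-v)^{n'-1}d\pi\to\alpha_K .$$

The increment in $m'$ tends to $\beta_K$ in the same way. So $\mathbb EF=\alpha_K(n'-n)+\beta_K(m'-m)+o(\sqrt n)$.

By the Efron–Stein inequality, $\operatorname{Var}F$ is at most the sum, over the sample points $w$, of the mean squared change in $F$ when $w$ is deleted. Deleting $w$ changes either count by at most the number of sample points in $E_K\cap B(w,2\varepsilon)$. This number has bounded fourth moment.

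The $O(\sqrt n)$ points that are used in only one of the counts therefore contribute $O(\sqrt n)$. For a point used in both, the two changes cancel unless $B(w,2\varepsilon)$ meets $E_K$ and one of those $O(\sqrt n)$ points lies in $B(w,4\varepsilon)$. This event has probability $O(n^{-1/2})$. By Cauchy–Schwarz, $\operatorname{Var}F=O(n^{3/4})$.

Conditioning on $(N,M)$ now shows that $(Y-Z_T)/\sqrt n\to0$ in probability. By Lemma 1, $|\mathbb EY-\mathbb EZ_T|\le2$. Thus

$$(Z_T-\mathbb EZ_T)/\sqrt n\Longrightarrow\mathcal N(0,\sigma_K^2).$$

**Step 6: Removing the truncation.** Let $A'=A_n\setminus T$. By Step 2 and Lemma 1, the nonnegative variable $Z-Z_T-Z_{A'}$ has mean $o(\sqrt n)$. By Theorem 1, Lemma 1 and Step 3,

$$I(A')\le I(T^c)=n(S_\lambda-s_K)+o(n).$$

For any $\tau>0$, splitting according to whether $\zeta\le\tau$ and using (1) gives

$$\int_{A'}e^{-\zeta/8}d\pi\le e^\tau I(A')+16n\,e^{-\tau/16}.$$

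The set $A'$ is $D$-tame. Apply Lemma 2(b), and let $n$, $K$ and $\tau$ tend to infinity in that order. We obtain

$$\lim_{K\to\infty}\limsup_{n\to\infty}\frac{\operatorname{Var}Z_{A'}}n=0 .$$

Together with Step 5 and $\sigma_K^2\to\sigma^2$, this proves $(Z-\mathbb EZ)/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$. In case 4, the change of centering follows from Theorem 1. ∎
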